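\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\mopt}{\mu^{\rm opt}}

\begin{document}
\title{A Short Near-Optimality Proof for Offloading Deadline-Constrained Traffic over I.I.D. Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Free-Base-Station algorithm of Ewaisha and Tepedelenlio\u{g}lu lets cellular users relay deadline-constrained packets to one another. Their main theorem states that the time freed at the base station is within $C/V$ of the optimum, where $V$ is a control parameter, and that the virtual queues are mean-rate stable. We give a short, self-contained proof under the assumptions implicit in their analysis: the slots are i.i.d., the problem is feasible, and the optimal freed time per slot is at most one time unit. A single drift inequality gives both stability and the bound in expectation. It needs no optimal stationary policy and no separate analysis of the auxiliary variable. The same inequality, applied to the distance from a cone, gives the bound with probability one, without a Slater condition.
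\end{abstract}

\section{Introduction}
When many users stream the same content, a base station (BS) can save airtime by reaching only the strong users and letting one of them forward the packet. Ewaisha and Tepedelenlio\u{g}lu \cite{ET} study this scheme under fading and hard deadlines and propose the Free-Base-Station (Free-BS) algorithm. Their Theorem~1 asserts that it is within $C/V$ of optimal and keeps its virtual queues mean-rate stable. The bound is displayed for time averages along the sample path. The accompanying sketch treats expectations, asserts the comparison with an optimal policy without proof, and leaves out stability.

The shortest complete argument we know for the expected bound is Neely's drift-plus-penalty analysis \cite[Ch.~4]{NeelyBook}, \cite[Sec.~II]{NeelySimple}. It first shows, by convexity and compactness, that the optimum is a limit of the performances of stationary randomized policies. It then compares the algorithm with these policies and passes to the limit. For Free-BS this bounds the average of an auxiliary variable, and a further step uses queue stability to transfer the bound to the true objective. The known sample-path arguments are longer and assume slack in the constraints. They bound higher moments of the queues \cite{NeelyProb}, or combine exponential tail bounds with a stopping time \cite{WYN}. The dual analyses in \cite{Ribeiro,BR} also assume strict feasibility.

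This paper makes two contributions. Both assume i.i.d. slots, feasibility, and an optimal value of at most one, which is automatic if a slot lasts at most one time unit.
\begin{itemize}
\item We obtain the expected bound and mean-rate stability from one telescoping sum. Averaging a per-slot inequality replaces the theory of stationary policies. Centering the Lyapunov function at $V$ removes the auxiliary variable, and with it the transfer step.
\item We obtain the sample-path bound from the same inequality, through a Lyapunov function with bounded increments. It needs no slack, no higher moments or tail bounds for the queues, and no stopping times.
\end{itemize}
The first and third assumptions are not written out in \cite[Theorem~1]{ET}. Section~\ref{sec:examples} shows that the bound, with $C$ independent of $V$, fails if either is simply deleted.

The individual tools are known. Lemma~\ref{lem:dual} is weak duality, and drift is expressed through the dual function in \cite{HN,Ribeiro}. Shifted quadratic Lyapunov functions appear in \cite{HN,HNproc}. The drift of the distance to a line or cone comes from work on state-space collapse \cite{ES,MS}. Lemma~\ref{lem:cone} is an instance of Hoffman's error bound \cite{Hoffman}. Our truncated quadratic is Huber's function \cite{Huber}, and a related truncation is used for a single constraint with slack in \cite[Sec.~IV]{WYN}. What we add is the way these tools are combined.

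\section{System Model}
We use the model of \cite{ET}. A BS, indexed by $0$, serves users $1,\dots,N$ in slots $k=1,2,\dots$ of length $T$. Node $j$ transmits with power $P_j$, and the gain from node $j$ to user $i$ in slot $k$ is $\gamma_{ji}(k)$.

\subsection{Packet Arrival Model}
The variable $a(k)\in\{0,1\}$, of mean $\lambda$, records whether an $L$-bit packet arrives in slot $k$. The packet expires when the slot ends. User $i$ requires a fraction $q_i\in[0,1]$ of the packets, and we write $q=(q_1,\dots,q_N)$.

The \emph{state} $\omega(k)$ consists of $a(k)$, the gains, and the powers if these vary. The BS observes it before acting. We assume that the states are i.i.d. over slots. Their common distribution is arbitrary.

\subsection{Packet Service Model}
The BS chooses $\mu\in[0,T]$ and transmits during Phase~I, which lasts $T-\mu$. User $i$ decodes in this phase if
\[
(T-\mu)\log(1+P_0\gamma_{0i})\ge L.
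\]
During Phase~II, which lasts $\mu$, the BS is free and at most one successful user $j$ relays the packet. User $i$ decodes the relayed copy if $\mu\log(1+P_j\gamma_{ji})\ge L$. Let $s_i\in\{0,1\}$ indicate that user $i$ decodes in either phase. We call $(s,\mu)$ the \emph{outcome} of the slot. In \cite{ET}, $\mu$ is written $\mu_{\rm II}$.

\section{Problem Formulation}
\subsection{Objective Function}
A \emph{policy} is any random sequence of outcomes $(s(k),\mu(k))$ permitted by the states. It may depend on future states. The goal is to make $m$ as large as possible in
\begin{equation}
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mu(k)\ge m.
\label{eq:obj}
\end{equation}

\subsection{Constraints}
The quality-of-service constraints are
\begin{equation}
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K s_i(k)\ge\lambda q_i,\qquad i=1,\dots,N.
\label{eq:qos}
\end{equation}
Call $m$ \emph{attainable} if some policy satisfies \eqref{eq:obj} and \eqref{eq:qos} together, either with positive probability or after $\mu(k)$ and $s_i(k)$ are replaced by their expectations. The problem is \emph{feasible} if some $m$ is attainable, and then $\mopt\in[0,T]$ denotes the supremum of the attainable values. A guarantee against this benchmark covers both the sample-path and the expected reading of the problem in \cite{ET}.

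\subsection{Degrees of Freedom}
Only finitely many decisions matter in each slot. If some user decodes in Phase~I, shorten that phase until the weakest such user just decodes. The same users still decode in Phase~I, while Phase~II becomes longer, so no coordinate of $(s,\mu)$ decreases. Adding a relay decreases no coordinate either. If nobody decodes in Phase~I, the outcome is dominated by $(0,T)$.

We may therefore restrict all policies, without changing $\mopt$, to a list $\sA(\omega)$ of at most $N^2+1$ outcomes. It contains $(0,T)$ and one outcome for each choice of weakest Phase~I user and relay that fits in the slot.

The proof uses only that $\sA(\omega)$ is a nonempty finite list in $\{0,1\}^N\times[0,T]$ that depends measurably on $\omega$. It thus applies equally if the model forbids dropping a deliverable packet, or if it sets $s=0$ whenever $a=0$.

\section{Proposed Proof}
\subsection{Approach}
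Fix $V>0$ and put $x(k)=s(k)-a(k)q\in[-1,1]^N$. The virtual queues $U(k)=(Y(k),Z(k))\in\R_+^N\times\R_+$ of \cite{ET} start from $U(1)=0$ and obey
\begin{align}
Y(k+1)&=\big(Y(k)-x(k)\big)^+,\label{eq:Y}\\
Z(k+1)&=\big(Z(k)+r(k)-\mu(k)\big)^+,\label{eq:Z}
\end{align}
where $r(k)=1$ if $Z(k)<V$ and $r(k)=0$ otherwise. A queue $Q$ is \emph{mean-rate stable} if $\E[Q(K)]/K\to0$.

For $y\in\R_+^N$ and $z\ge0$, define
\[
h(y,z,\omega)=\max_{(s,\mu)\in\sA(\omega)}\big[y\cdot(s-aq)+z(\mu-\mopt)\big]
\]
and $G(y,z)=\E[h(y,z,\omega(1))]$. Competing policies enter the proof only through the following lemma.

\begin{lma}\label{lem:dual}
If the states are i.i.d. and the problem is feasible, then $G(y,z)\ge0$ for all $y\in\R_+^N$ and $z\ge0$.
\end{lma}
\begin{proof}
Let a policy $(s',\mu')$ attain $m$. In every slot,
\[
h(y,z,\omega(k))\ge y\cdot(s'(k)-a(k)q)+z(\mu'(k)-\mopt).
\]
Average over $k\le K$. The averages of $h(y,z,\omega(k))$ and $a(k)$ tend to $G(y,z)$ and $\lambda$, both almost surely and in expectation. Hence \eqref{eq:obj} and \eqref{eq:qos} give $G(y,z)\ge z(m-\mopt)$. Let $m\uparrow\mopt$.
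\end{proof}

\subsection{Applying the Lyapunov Optimization}
From now on assume $\mopt\le1$. This says that the range $[0,1]$ given to $r(k)$ in \cite{ET} contains the optimal value. It holds whenever $T\le1$, as in the simulations of \cite{ET}. Set
\begin{equation}
C=\frac{N+\max\{1,T^2\}}2,\quad b(k)=C+V(\mu(k)-\mopt).
\label{eq:C}
\end{equation}
Our aim is to show that $b(k)$ is nonnegative on average.

We measure the queues from the point $(c,V)$, where $c\in\R_+^N$, using the Euclidean norm:
\[
W_c(k)=\tfrac12\|Y(k)-c\|^2+\tfrac12(Z(k)-V)^2.
\]
The reason for this center is that the rule for $r$ gives $(Z-V)r\le(Z-V)\mopt$. Taking a positive part never increases the distance to a nonnegative number. So \eqref{eq:Y} and \eqref{eq:Z} give, with $k$ suppressed on the right,
\begin{align}
&W_c(k+1)-W_c(k)\nonumber\\
&\quad\le C-(Y-c)\cdot x+(Z-V)(r-\mu)\nonumber\\
&\quad\le C-(Y-c)\cdot x+(Z-V)(\mopt-\mu)\nonumber\\
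&\quad= b+c\cdot x-\big[Y\cdot x+Z(\mu-\mopt)\big].
\label{eq:path}
\end{align}

\subsection{The Free-Base-Station Algorithm}
The theorem of \cite{ET} concerns the per-slot maximization in Algorithm~\ref{alg}.\footnote{The pseudocode in \cite{ET} prints a minimum over relays. We follow the per-slot problem named in their theorem, which calls for a maximum.} Ties may be broken by any rule that does not use future states.

\begin{algorithm}
\caption{Free-BS \cite{ET}, slot $k$}\label{alg}
\begin{algorithmic}[1]
\STATE Observe $\omega(k)$ and form the list $\sA(\omega(k))$.
\STATE Choose $(s(k),\mu(k))$ from the list so as to maximize $Y(k)\cdot s+Z(k)\mu$.
\STATE Apply \eqref{eq:Y} and \eqref{eq:Z}.
\end{algorithmic}
\end{algorithm}

Under this rule the bracket in \eqref{eq:path} equals $h(U(k),\omega(k))$, while $c\cdot x(k)\le h(c,0,\omega(k))$. Let $\E_k$ denote expectation given the states and decisions before slot $k$. This history determines $U(k)$ and is independent of $\omega(k)$. Hence, for any bounded $c\in\R_+^N$ determined by the history,
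\begin{multline}
\E_k[W_c(k+1)-W_c(k)]\\
\le\E_k[b(k)]+G(c,0)-G(U(k)).
\label{eq:drift}
\end{multline}
All expectations here are finite, since $\|U(k+1)-U(k)\|\le\sqrt{2C}$ in every slot.

\subsection{Optimality of the Algorithm}
\begin{thm}\label{thm}
Suppose that the states are i.i.d., the problem is feasible, and $\mopt\le1$. For every $V>0$, Free-BS has the following properties, with $C$ as in \eqref{eq:C}.

(a) All the queues $Y_i$ and $Z$ are mean-rate stable, and for every $K\ge1$,
\begin{equation}
\frac1K\sum_{k=1}^K\E[\mu(k)]\ge\mopt-\frac CV-\frac V{2K}.
\label{eq:mean}
\end{equation}

(b) With probability one, the constraints \eqref{eq:qos} hold and
\begin{equation}
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mu(k)\ge\mopt-\frac CV.
\label{eq:as}
\end{equation}
\end{thm}

This contains \cite[Theorem~1]{ET}, whether its time average is read with or without an expectation. The constant $C$ does not depend on $V$, and it is no larger than the constant $\frac12\big(\sum_i(q_i^2+1)+1+T^2\big)$ used there.

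\begin{proof}[Proof of (a)]
Take $c=0$ in \eqref{eq:drift}. We have $G(0,0)=0$, and $G(U(k))\ge0$ by Lemma~\ref{lem:dual}. Taking expectations and summing gives
\begin{equation}
0\le\E[W_0(K+1)]\le\frac{V^2}2+\sum_{k=1}^K\E[b(k)].
\label{eq:sum}
\end{equation}
Dividing by $VK$ yields \eqref{eq:mean}. Since $b(k)\le C+VT$, the same line shows that $\E\|U(K)\|^2=O(K)$. Thus $\E\|U(K)\|=O(\sqrt K)$, and every queue is mean-rate stable.
\end{proof}

This completes the proof in expectation. To remove the expectation, we want a Lyapunov function with bounded increments. The difficulty is that tight constraints may let $Y(k)$ wander far along the set
\[
\sK=\{c\in\R_+^N:G(c,0)=0\}.
\]
However, \eqref{eq:drift} lets us move the center anywhere in $\sK$ at no cost, and the next lemma shows that $G(\cdot,0)$ grows linearly away from $\sK$.

\begin{lma}\label{lem:cone}
Under the assumptions of Lemma~\ref{lem:dual}, $\sK$ is a closed convex cone, and there is $\kappa>0$ such that $\dist(y,\sK)\le\kappa G(y,0)$ for all $y\in\R_+^N$.
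\end{lma}
\begin{proof}
Since $s$ and $a$ are binary, the random set $\{s-aq:(s,\mu)\in\sA(\omega)\}$ takes finitely many values $X_j$, say with probabilities $\pi_j$. So $G(y,0)$ is the maximum of $p\cdot y$ over $p$ in the finite set $\sum_j\pi_jX_j$. Let $\sP$ be this set together with the negatives of the coordinate vectors. By Lemma~\ref{lem:dual}, $G(y,0)=\max_{p\in\sP}p\cdot y$ on $\R_+^N$, and
\[
\sK=\{c\in\R^N:p\cdot c\le0\text{ for all }p\in\sP\}.
\]
Let $c$ be the projection of $y$ onto this cone and put $w=y-c$. Then $w\cdot c=0$ and $w$ lies in the polar cone, which is generated by $\sP$ (Farkas' lemma). By Carath\'eodory's theorem, $w=\sum t_pp$ with $t_p\ge0$, where $p$ ranges over a linearly independent subset of $\sP$. There are finitely many such subsets, so $\sum t_p\le\kappa\|w\|$ for a fixed $\kappa>0$. Therefore
\[
\|w\|^2=w\cdot y=\sum t_p\,p\cdot y\le\kappa\|w\|\,G(y,0).\qedhere
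\]
\end{proof}

\begin{proof}[Proof of (b)]
Let $D(k)$ be the distance from $U(k)$ to $\sK\times\{V\}$, and let $c$ be the projection of $Y(k)$ onto $\sK$. Then $\frac12D(k)^2=W_c(k)$ and $\frac12D(k+1)^2\le W_c(k+1)$, so \eqref{eq:drift} gives
\begin{equation}
\tfrac12\E_k[D(k+1)^2-D(k)^2]\le\E_k[b(k)]-G(U(k)).
\label{eq:D}
\end{equation}
The queue $Z$ rises only when it is below $V$, and then by at most one, so $0\le Z\le V+1$. It follows that $D\le\dist(Y,\sK)+V+1$. Since $\mu-\mopt\ge-1$, it also follows that $G(Y,0)\le G(U)+V+1$. Lemma~\ref{lem:cone} now gives
\begin{equation}
G(U(k))\ge D(k)/\kappa-B,
\label{eq:growth}
\end{equation}
where $B=(1+1/\kappa)(V+1)$.

Put $\beta=C+VT$, so that $|b(k)|\le\beta$, and put $M=\kappa(B+\beta)$. Define
\[
\Phi(k)=\begin{cases}
\frac12D(k)^2,&D(k)\le M,\\
MD(k)-\frac12M^2,&D(k)>M.
\end{cases}
\]
This is a concave function of $\frac12D(k)^2$, with slope $\theta=M/\max\{M,D(k)\}$. By \eqref{eq:D},
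\begin{align}
\E_k[\Phi(k+1)-\Phi(k)]&\le\theta\big(\E_k[b(k)]-G(U(k))\big)\nonumber\\
&\le\E_k[b(k)].
\label{eq:Phi}
\end{align}
If $\theta=1$, the last step is Lemma~\ref{lem:dual}. If $\theta<1$, then $\theta D(k)=M$, and the step follows from \eqref{eq:growth}:
\[
\theta G(U(k))\ge M/\kappa-B=\beta\ge(\theta-1)\E_k[b(k)].
\]

Let $\xi(k)=\Phi(k+1)-\Phi(k)-b(k)$. By \eqref{eq:Phi}, the partial sums of $\xi$ form a supermartingale. As $\Phi$ is an $M$-Lipschitz function of $U$, we have $|\xi(k)|\le R$ with $R=M\sqrt{2C}+\beta$. The Azuma--Hoeffding inequality \cite{Azuma} gives, for every $\varepsilon>0$,
\[
\Pr\Big[\sum_{k=1}^K\xi(k)\ge\varepsilon K\Big]\le e^{-\varepsilon^2K/(2R^2)}.
\]
By the Borel--Cantelli lemma, $\limsup_K\frac1K\sum_{k\le K}\xi(k)\le0$ almost surely. Since $\Phi\ge0$,
\[
\sum_{k=1}^Kb(k)\ge-\Phi(1)-\sum_{k=1}^K\xi(k),
\]
and dividing by $VK$ proves \eqref{eq:as}.

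It remains to check \eqref{eq:qos}. By \eqref{eq:sum}, the series $\sum_n\|Y(n^2)\|^2/n^4$ has finite mean, so $Y(n^2)/n^2\to0$ almost surely. Each $Y_i$ moves by at most one per slot, so $Y(K)/K\to0$ as well. By \eqref{eq:Y}, $\sum_{k\le K}(a(k)q_i-s_i(k))\le Y_i(K+1)$, and the strong law for $a(k)$ gives \eqref{eq:qos}.
\end{proof}

\section{Examples}\label{sec:examples}
The two examples below are not part of the proof. They show why the assumptions on the states and on $\mopt$ must be made explicit. In both, $N=2$, $\lambda=1$, $q_1=1$, and the gains between users are zero.

\emph{Dependence over time.} Let $T=1$ and $q_2=1/2$. Let good and bad runs of slots alternate, with lengths $1,1,2,2,3,3,\dots$. User~1 always needs a Phase~I of length $1/4$. User~2 needs $1/4$ in good slots and $3/4$ in bad slots. The constant choice $\mu=3/4$ satisfies \eqref{eq:qos}, so $\mopt\ge3/4$.

Free-BS serves user $i$ whenever $Y_i>V+1$, so $Y_i\le V+2$ throughout. It therefore misses user~1 only finitely often, and it serves user~2 at least $n/2-V-2$ times in a bad run of length $n$. Asymptotically, then, $\mu=1/4$ in at least a quarter of the slots. The value of Free-BS is at most $5/8$ for every $V$.

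\emph{Optimal value above one.} Let $T=4$ and $q_2=1/10$. Let the channels be constant, with users 1 and 2 needing Phase~I lengths $1$ and $2$. Serving user~1 always and user~2 in every tenth slot shows that $\mopt\ge2.9$.

Every listed outcome has $\mu\ge2$, so $Z(k)=0$ for all $k$, and Free-BS serves every user whose queue is positive. It therefore misses user~1 at most once and never misses user~2 twice in a row. Its value is at most $2.5$ for every $V$. Taking the slot as the unit of time removes this failure.

\section{Conclusions}
For feasible problems with i.i.d. slots and $\mopt\le1$, the guarantee for Free-BS follows from the drift inequality \eqref{eq:drift} and the nonnegativity of $G$. The fixed center $(0,V)$ gives mean-rate stability and the expected bound together. Letting the center move along the cone $\sK$, and making the Lyapunov function linear far from it, gives the sample-path bound with the same constant, even when the constraints are tight.

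\begin{thebibliography}{14}
\bibitem{ET} A.~Ewaisha and C.~Tepedelenlio\u{g}lu, ``Offloading deadline-constrained cellular traffic,'' arXiv:1905.08417, 2019.
\bibitem{NeelyBook} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{NeelySimple} M.~J. Neely, ``A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs,'' arXiv:1412.0791, 2014.
\bibitem{NeelyProb} M.~J. Neely, ``Queue stability and probability 1 convergence via Lyapunov optimization,'' arXiv:1008.3519, 2010. See also \emph{J. Appl. Math.}, vol.~2012, Art.~831909, which treats subquadratic Lyapunov functions as well.
\bibitem{WYN} X.~Wei, H.~Yu, and M.~J. Neely, ``A probabilistic sample path convergence time analysis of drift-plus-penalty algorithm for stochastic optimization,'' arXiv:1510.02973, 2015.
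\bibitem{Ribeiro} A.~Ribeiro, ``Ergodic stochastic optimization algorithms for wireless communication and networking,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~12, pp.~6369--6386, 2010.
\bibitem{BR} A.~S. Bedi and K.~Rajawat, ``Network resource allocation via stochastic subgradient descent: Convergence rate,'' arXiv:1702.08054, 2017.
\bibitem{HN} L.~Huang and M.~J. Neely, ``Delay reduction via Lagrange multipliers in stochastic network optimization,'' arXiv:0904.3795, 2009.
\bibitem{HNproc} L.~Huang and M.~J. Neely, ``Utility optimal scheduling in processing networks,'' arXiv:1010.1862, 2010.
\bibitem{ES} A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' arXiv:1104.0327, 2011.
\bibitem{MS} S.~T. Maguluri and R.~Srikant, ``Queue length behavior in a switch under the MaxWeight algorithm,'' arXiv:1503.05872, 2015.
\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, pp.~263--265, 1952.
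\bibitem{Huber} P.~J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol.~35, pp.~73--101, 1964.
\bibitem{Azuma} K.~Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Math. J.}, vol.~19, pp.~357--367, 1967.
\end{thebibliography}
\end{document}
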